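\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\tpi}{\widetilde{\pi}}
\newcommand{\hPsi}{\widehat{\Psi}}

\title{Game-Theoretic LLM Alignment with a Noisy Preference Model:\\
The Exact Law of the Nash Solution\\ and the Limits of Smith Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

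\begin{document}
\maketitle

\begin{abstract}
Nash Learning from Human Feedback (\texttt{NLHF}) aligns a large language model by solving a zero-sum game whose payoff has been estimated from data. We determine the exact distribution of the resulting policy under antisymmetric Gaussian estimation error, for every human preference, noise level and number $n$ of responses. It is the distribution of the solution of the \emph{noise-free} game with a Gaussian reward error and a ridge penalty, conditioned on a parity event of probability exactly $1/2$. The result allows correlated errors from learned features, and a one-sided version holds under KL regularization. For independent errors we deduce a sharp threshold for Smith consistency, at a noise level of order $1/\sqrt{\log n}$. For ranked responses and any fixed noise level, we prove a half law: asymptotically, half of the probability goes to the best $O(\log n)$ responses and half to responses of polynomially large rank that exploit the errors. No KL coefficient raises the good half. Finally, for every preference, squaring the Nash policy suppresses the exploiting responses, with a bound independent of $n$.
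\end{abstract}

\section{Introduction}\label{sec:intro}

Large language models (LLMs) are aligned by optimizing them against a learned model of human judgment. When that model is a scalar reward, strong optimization finds the responses on which the reward is most overestimated \citep{gao2023}. Nash learning from human feedback (\texttt{NLHF}) replaces the reward by a pairwise preference $\cP(y\succ y')$ and trains the LLM to play a zero-sum game \citep{munos2024}. The method copes with cyclic preferences. It is also \emph{Smith consistent}: it only generates responses from the smallest nonempty set whose members beat all other responses \citep{liu2025}.

\citet{shi2025} asked whether such guarantees depend on having exactly the right payoff. For a fixed prompt, they studied
\begin{equation}\label{eq:game}
\max_{\pi}\min_{\pi'}\ \E_{y\sim\pi}\E_{y'\sim\pi'}\left[\Psi\left(\cP(y\succ y')\right)\right]
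\end{equation}
and characterized the maps $\Psi$ that give Condorcet consistency and, under continuity at $1/2$, Smith consistency. Their conditions involve only signs and antisymmetry, which they read as evidence that game-theoretic alignment is robust. They proposed a stochastic $\Psi$ as a model of estimation error.

That robustness argument applies when the estimated payoff gets the majority comparisons right. An LLM has exponentially many responses, so some estimated comparisons will be wrong, and both players will search for them. The Nash solution is a discontinuous function of all these errors. To judge its robustness, we need to know what the aligned policy is in this situation.

We answer this question exactly for Gaussian errors. The antisymmetry that \citet{shi2025} require for Smith consistency turns out to make the noisy game solvable: in distribution, the matrix of pairwise errors can be replaced by a single Gaussian vector and a quadratic penalty. Section~\ref{sec:law} proves this identity. Section~\ref{sec:smith} uses it to find when Smith consistency survives. Section~\ref{sec:half} describes the policy when it does not, and gives a remedy.

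\subsection{Summary of Contributions}
\begin{itemize}
\item We obtain the exact law of the Nash solution for an arbitrary true preference observed with Gaussian error (Theorem~\ref{thm:law}). A comparison with constant $2$ holds for every continuous strictly convex regularizer (Theorem~\ref{thm:reg}).
\item At any fixed level of independent noise, a Smith set of size $o(\log n)$ receives vanishing probability (Theorem~\ref{thm:spread}). For a Smith set of fixed size and uniform margin, we find the sharp noise threshold and, when the other responses are tied, the probability lost above it (Theorem~\ref{thm:phase}).
\item For ranked responses, we find a limit law that depends on neither the noise level nor the margin. Half of the probability goes to responses that the model overrates (Theorem~\ref{thm:half}). For every preference, the squared policy avoids such responses (Theorem~\ref{thm:sharp}).
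\end{itemize}

Table~\ref{tab:summary} lists the conclusions for independent errors.

\begin{table}[htbp]
\caption{The unregularized Nash solution $\hpi$ under independent errors of standard deviation $\sigma$. In rows two and three, the Smith set has fixed size, margin $\gamma$ and noise-free Nash solution $q^\star$. The last four rows are limits as $n\to\infty$.}
\label{tab:summary}
\centering\small
\begin{tabular}{l|l}
\toprule
Any preference, any $n$, any $\sigma$ & $\hpi_i\propto((\Psi\hpi)_i+\sigma\|\hpi\|g_i)_+$ in law, with $g\sim N(0,I)$, given odd support\\ \midrule
$\lim\sigma\sqrt{2\log n}<\gamma/\|q^\star\|$ & the support lies in the Smith set\\ \midrule
$\lim\sigma\sqrt{2\log n}>\gamma/\|q^\star\|$ & a constant fraction of the probability leaves the Smith set\\ \midrule
Bounded payoffs, $\sigma$ fixed & every set of $o(\log n)$ responses has vanishing probability\\ \midrule
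Ranked responses, $\sigma$ fixed & the best $n^\alpha$ responses have probability $(1+\sqrt\alpha)/2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

The \texttt{NLHF} solution is the maximal lottery of \citet{fishburn1984}. Its consistency properties in alignment were studied by \citet{maura2025}, \citet{liu2025} and \citet{shi2025}. Work on estimated preferences gives learning guarantees \citep{ye2024,lee2026} or modifies the game to guard against an uncertainty set \citep{ahmed2026}. \citet{aouad2026} study scaling laws for optimizing a learned scalar reward. Our object is the distribution of the equilibrium policy itself.

The closest exact results concern symmetric games made of pure noise. \citet{fisher1995} treated random tournaments. \citet{brandl2017}, extending this and unpublished work of Roberts, showed that the support is uniform over the sets of odd size whenever the solution is almost surely unique and the payoff law is invariant under sign changes. That invariance rules out any true preference. The role of odd size goes back to \citet{kaplansky1945}. Recent results on the value and support of random matrix games \citep{cosson2026,zhou2026} also concern games without a signal. We know of no earlier exact law that allows an arbitrary mean payoff.

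Several ideas in our argument have precedents. Replacing a Gaussian matrix by Gaussian vectors at the cost of a factor $2$ is the theme of the Gaussian min-max theorem \citep{gordon1988,thrampoulidis2015}. That theorem compares optimal values for matrices with independent entries, whereas a symmetric game always has value zero. A Gaussian field with a reaction term appears in large-system physics calculations for random replicator and ecological models \citep{opper1992,bunin2017}. Our identity is an exact finite-dimensional statement of this type. Its proof is a Kac--Rice calculation with an expected determinant, as in \citet{adler2007}; \citet{mclennan2005} used related calculations to count equilibria. Theorem~\ref{thm:sharp} uses Gaussian integration by parts \citep{stein1981}. Sampling from a power of an LLM's distribution was proposed, for a different purpose, by \citet{karan2025}.

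\section{Preliminaries}\label{sec:prelim}

Fix a prompt with responses $y_1,\dots,y_n$, which we identify with their indices. Policies are vectors in the simplex $\Delta_n$. The Smith set $S_1$ is the smallest nonempty set such that $\cP(y\succ y')>1/2$ for all $y\in S_1$ and $y'\notin S_1$. We take $\Psi$ to satisfy the Smith consistency conditions of \citet{shi2025}: $\Psi(t)+\Psi(1-t)=2\Psi(1/2)$, and $\Psi(t)<\Psi(1/2)$ for $t<1/2$. The true payoff matrix, also denoted by $\Psi$, has entries
\[
\Psi_{ij}=\Psi(\cP(y_i\succ y_j))-\Psi(1/2)=-\Psi_{ji}.
\]
We call a random matrix $W=-W^\top$ \emph{standard} if its entries above the diagonal are independent $N(0,1)$ variables. This law is the same in every orthonormal basis.

\begin{assumption}[Gaussian Errors]\label{ass:noise}
There are features $\phi_1,\dots,\phi_n\in\R^d$, whose convex hull does not contain $0$, a standard $d\times d$ matrix $W$ and a number $\sigma>0$ such that the estimated payoff is
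\[
\hPsi_{ij}=\Psi_{ij}+\sigma\,\phi_i^\top W\phi_j .
\]
\end{assumption}

When the $\phi_i$ are the coordinate vectors of $\R^n$, we have $\hPsi=\Psi+\sigma W$ and speak of \emph{independent errors}. Other features give correlated errors. We call $\Psi$ \emph{realizable} if $\Psi_{ij}=\phi_i^\top\Theta\phi_j$ for an antisymmetric $\Theta$. Every $\Psi$ is realizable when the features are linearly independent.

The assumption holds exactly for a bilinear preference model fitted by least squares. Suppose we observe $Y=\Phi\Theta\Phi^\top+\sigma W'$ on all pairs of a training set, where $W'$ is standard and the feature matrix is whitened so that $\Phi^\top\Phi=I$. The estimate is then $\Phi^\top Y\Phi=\Theta+\sigma W$ with $W$ standard.

Let $R$ be a continuous convex function on $\Delta_n$, such as $0$ or a KL penalty. A \emph{Nash solution} $\hpi$ is an optimal policy of the first player for the payoff $\pi^\top\hPsi\pi'-R(\pi)+R(\pi')$. By the minimax theorem and antisymmetry, this game has value zero. Hence Nash solutions exist, and they are the policies satisfying
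\begin{equation}\label{eq:nash}
q^\top\hPsi\hpi\leqslant R(q)-R(\hpi)\qquad\text{for all }q\in\Delta_n .
\end{equation}

\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean, $t_+=\max(t,0)$, $t_-=\max(-t,0)$ and $\pi(S)=\sum_{i\in S}\pi_i$. We write $\phi(\pi)=\sum_i\pi_i\phi_i$ and call $v(\pi)=\phi(\pi)/\|\phi(\pi)\|$ the \emph{direction} of $\pi$. The features generate a pointed polyhedral cone $K$, with polar $K^\circ=\{z:\ip{z}{\phi_i}\leqslant0\text{ for all }i\}$. The \emph{face of} $v\in K$ is the face that contains $v$ in its relative interior. For linearly independent features, $v(\pi)$ determines $\pi$, and its face has dimension $|\operatorname{supp}(\pi)|$. For a subspace $V$, we write $P_V$ for the orthogonal projection, $M_V$ for the restriction of $P_VM$ to $V$, and $\varphi_V$ for the standard Gaussian density on $V$. On $\R$ this density is $\varphi$.

\section{The Exact Law of the Nash Solution}\label{sec:law}

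This section introduces a game whose only randomness is one Gaussian vector. Theorem~\ref{thm:law} identifies its solution with that of the noisy game, and Theorem~\ref{thm:reg} adds regularization. The proofs are in Sections~\ref{sec:proof-law} and~\ref{sec:proof-reg}. Our question is:
\begin{center}
\emph{Which policy does a noisy preference model produce?}
\end{center}

\begin{definition}[Decoupled Solution]\label{def:dec}
Let $g\in\R^d$. For a policy $\pi$, put $\rho=\sigma\|\phi(\pi)\|$ and $\lambda=\sigma\ip{g}{v(\pi)}$. We call $\pi$ a decoupled solution if $\lambda>0$ and
\begin{equation}\label{eq:dec}
q^\top\Psi\pi+\rho\ip{g}{\phi(q)}-\lambda\ip{\phi(\pi)}{\phi(q)}\leqslant R(q)-R(\pi)\qquad\text{for all }q\in\Delta_n .
\end{equation}
\end{definition}

Both sides vanish at $q=\pi$. So \eqref{eq:dec} is the equilibrium condition of the \emph{true} game in which response $i$ earns an extra reward $\rho\ip{g}{\phi_i}$ and policy $q$ pays the ridge penalty $\frac{\lambda}{2}\|\phi(q)\|^2$. From now on $g\sim N(0,I_d)$, and $\Omega$ is the event that a decoupled solution exists.

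\begin{theorem}[Exact Law]\label{thm:law}
Suppose that Assumption~\ref{ass:noise} holds, $\Psi$ is realizable and $R=0$.
\begin{enumerate}
\item Almost surely, all Nash solutions have the same direction $\widehat v$. On $\Omega$, all decoupled solutions have the same direction $\widetilde v$.
\item Let $\mathcal O\subseteq\Omega$ be the event that the face of $\widetilde v$ has odd dimension. Then $\PP(\mathcal O)=1/2$, and for every Borel set $B$,
\[
\PP(\widehat v\in B)=\PP(\widetilde v\in B\mid\mathcal O).
\]
\item Given $\Omega$ and $\widetilde v=v$, the penalty $\lambda$ has density proportional to $D_v(\lambda)e^{-\lambda^2/(2\sigma^2)}$ on $(0,\infty)$. Here $D_v(\lambda)=\det(\lambda I-\Theta_T)$, where $T=V\cap v^\perp$ and $V$ is the span of the face of $v$.
\end{enumerate}
\end{theorem}

For independent errors, the theorem says that $\hpi$ is distributed as the solution of
\begin{equation}\label{eq:relu}
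\lambda\pi_i=\bigl((\Psi\pi)_i+\sigma\|\pi\|g_i\bigr)_+\,,\qquad \pi\in\Delta_n,\quad\lambda>0,
\end{equation}
conditioned on its existing and having a support of odd size. Nothing is assumed about $\Psi$. The reward error is multiplied by $\|\pi\|$, so a diverse policy is less exposed to it.

When $\Psi=0$, \eqref{eq:relu} gives $\pi\propto g_+$, and we recover the Gaussian case of \citet{brandl2017}. For $\Theta=0$ and a general cone, $\PP(\mathcal O)=1/2$ is the spherical Gauss--Bonnet relation \citep[see][]{amelunxen2014}. Under a Bradley--Terry--Luce (BTL) model with rewards $r_i$ and $\Psi(t)=\log(t/(1-t))$, we get $\pi_i\propto(r_i-\ip{r}{\pi}+\rho g_i)_+$. Noise therefore creates diversity, but of a truncated linear form that differs from the softmax of preference matching.

\begin{theorem}[Regularized Games]\label{thm:reg}
Suppose that Assumption~\ref{ass:noise} holds and $R$ is continuous and strictly convex. Realizability is not required. The Nash solution $\hpi$ is unique, the decoupled solution $\tpi$ is unique on $\Omega$, and for every Borel set $B$,
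\begin{equation}\label{eq:transfer}
\PP(\hpi\in B)\leqslant2\,\PP(\Omega\cap\{\tpi\in B\}).
\end{equation}
\end{theorem}

By Theorem~\ref{thm:law}, \eqref{eq:transfer} also holds for $R=0$ when the features are linearly independent. Thus any behavior that is unlikely for decoupled solutions is unlikely for the Nash solution.

\subsection{Proof of Theorem~\ref{thm:law}}\label{sec:proof-law}

We compute both densities face by face. They are matched by the following lemma, proved in Appendix~\ref{app:det}.

\begin{lemma}\label{lem:det}
If $A$ is a square matrix, $W$ is standard of the same size and $\xi\sim N(0,1)$, then $\E\det(A+W)=\E\det(A+\xi I)$.
\end{lemma}

Dividing $\Theta$ and $\lambda$ by $\sigma$, we may assume $\sigma=1$. Put $M=\Theta+W$. By \eqref{eq:nash}, a unit vector $v\in K$ is the direction of a Nash solution if and only if $Mv\in K^\circ$. By \eqref{eq:dec}, it is the direction of a decoupled solution if and only if $\lambda=\ip{g}{v}>0$ and $\Theta v+g-\lambda v\in K^\circ$.

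Let $\cF$ be the face of $v$ and $V$ its span. Both vectors required to lie in $K^\circ$ are orthogonal to $v$. A linear functional that is nonpositive on $\cF$ and vanishes at a relative interior point vanishes on $V$. The two conditions are therefore equivalent, respectively, to
\begin{align}
M_Vv&=0, & P_{V^\perp}(\Theta v+Wv)&\in K^\circ,\label{eq:face1}\\
P_Vg&=(\lambda I-\Theta_V)v\ \text{ for some }\lambda>0, & P_{V^\perp}(\Theta v+g)&\in K^\circ.\label{eq:face2}
\end{align}

\paragraph{Step 1: uniqueness.}
The determinant of a Gaussian antisymmetric matrix of even size is a nonzero polynomial in its entries. So almost surely, for every face, $\ker M_V$ is trivial if $\dim V$ is even and is a line if $\dim V$ is odd. The set $\{z\in K:Mz\in K^\circ\}$ is convex. If it contained two nonproportional vectors, the open segment between them would lie in the relative interior of one face, and $\ker M_V$ would have dimension at least two. Hence $\widehat v$ is almost surely unique, and its face has odd dimension.

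Now let $\pi,\pi'$ be decoupled solutions. Apply \eqref{eq:dec} to each, with $q$ equal to the other, and add. The terms with $\Psi$ and $R$ cancel, leaving
\begin{equation}\label{eq:unique}
(\lambda+\lambda')\bigl(\|\phi(\pi)\|\,\|\phi(\pi')\|-\ip{\phi(\pi)}{\phi(\pi')}\bigr)\leqslant0 .
\end{equation}
Thus the directions agree, which proves part~1.

\paragraph{Step 2: the decoupled density.}
Fix a face $\cF$ of dimension $k\geqslant1$. Densities in $v$ refer to surface measure on the unit sphere of $V$, which is counting measure if $k=1$. Empty determinants equal $1$. With $T=V\cap v^\perp$, define
\[
h(v)=\varphi_T(\Theta_Vv)\;\PP\bigl(P_{V^\perp}(\Theta v+g)\in K^\circ\bigr).
\]
The map $(\lambda,v)\mapsto(\lambda I-\Theta_V)v$ is injective for $\lambda>0$ and $\|v\|=1$. Indeed, if two images coincide, the inner product of their difference with $v-v'$ gives $(\lambda+\lambda')(1-\ip{v}{v'})=0$. The derivative of the map sends $\partial_\lambda$ to $v$, and $z\in T$ to $(\lambda I-\Theta_V)z$. It is block triangular, with determinant $D_v(\lambda)>0$. Also $\Theta_Vv\perp v$, and $P_Vg$ is independent of $P_{V^\perp}g$. By \eqref{eq:face2} and a change of variables, $(\widetilde v,\lambda)$ has density
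\begin{equation}\label{eq:dens1}
h(v)\,D_v(\lambda)\,\varphi(\lambda)
\end{equation}
for $v$ in the relative interior of $\cF$ and $\lambda>0$. This proves part~3.

\paragraph{Step 3: the Nash density.}
Let $k$ be odd. Choose an orthonormal basis of $V$ whose last vector is a given $v$. Then
\[
M_V=\begin{pmatrix}M_T&b\\-b^\top&0\end{pmatrix},\qquad b\sim N(\Theta_Vv,I_T)\ \text{ independent of }M_T .
\]
The kernel is spanned by $(z,1)$ with $z=-M_T^{-1}b$. The density of $z$ is
\[
\E\bigl[\,|\det M_T|\,\varphi_T(M_Tz+\Theta_Vv)\bigr],
\]
which is continuous by dominated convergence. As $v$ varies, these charts cover the projective space of $V$, so the kernel line has a continuous density. The chart $z\mapsto(z,1)/\|(z,1)\|$ has Jacobian $1$ at $z=0$. Hence the density at the line through $v$ is $\varphi_T(\Theta_Vv)\,\E|\det M_T|$.

The block $P_{V^\perp}WP_V$ is independent of $M_V$, and it maps any fixed unit vector of $V$ to a standard Gaussian vector in $V^\perp$. Since $\cF$ is pointed, it contains at most one of $\pm v$. By \eqref{eq:face1}, $\widehat v$ has density $h(v)\,\E|\det M_T|$ on the relative interior of $\cF$.

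\paragraph{Step 4: comparison.}
The matrix $M_T$ is antisymmetric of even size, so $\det M_T\geqslant0$. For the same reason $D_v$ is an even polynomial. Lemma~\ref{lem:det} gives
\[
\E|\det M_T|=\E D_v(\xi)=2\int_0^\infty D_v(\lambda)\varphi(\lambda)\,d\lambda .
\]
Compare with \eqref{eq:dens1} and sum over the faces of odd dimension. We obtain $\PP(\widehat v\in B)=2\,\PP(\mathcal O\cap\{\widetilde v\in B\})$. Taking $B$ to be the whole sphere gives $\PP(\mathcal O)=1/2$, and part~2 follows. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}\label{sec:proof-reg}

By strict convexity, \eqref{eq:nash} and \eqref{eq:dec} are strict whenever $q$ differs from the solution. Adding the inequalities for two distinct Nash solutions would give $0<0$. Two distinct decoupled solutions would make \eqref{eq:unique} strict. So both are unique.

We now absorb $R$ into a larger unregularized game. Let $q^1,q^2,\dots$ be dense in $\Delta_n$. The $N$th game has the responses $q^1,\dots,q^N$, with features and true payoffs
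\[
\phi^N_i=(\phi(q^i),e_i/N)\in\R^{d+N},\qquad \Psi^N_{ij}=(q^i)^\top\Psi q^j-R(q^i)+R(q^j).
\]
These features are linearly independent, so Theorem~\ref{thm:law} applies. Use the initial blocks of one infinite standard matrix extending $W$, and of one infinite Gaussian sequence extending $g$. Almost surely the entries used in the $N$th game are $O(\sqrt{\log N})$. Since $\|\phi(\cdot)\|$ is bounded away from zero on $\Delta_n$, the last $N$ coordinates contribute $o(1)$, uniformly, to every term of \eqref{eq:nash} and \eqref{eq:dec}.

A policy $w\in\Delta_N$ has barycenter $\bar w=\sum_jw_jq^j$, and convexity gives
\begin{equation}\label{eq:jensen}
(\Psi^Nw)_i\geqslant(q^i)^\top\Psi\bar w-R(q^i)+R(\bar w).
\end{equation}
Let $\hpi^N$ be the barycenter of the Nash solution of the $N$th game. By \eqref{eq:jensen}, each limit point of $\hpi^N$ satisfies \eqref{eq:nash} for every $q^i$, and so for every $q$. Thus $\hpi^N\to\hpi$ almost surely.

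Let $\Omega_N$, $\tpi^N$ and $\lambda_N$ be the existence event, barycenter and penalty of the decoupled solution of the $N$th game. Fix $\delta>0$ and put $A_N=\Omega_N\cap\{\lambda_N\geqslant\sigma\delta\}$. If $A_N$ occurs along a subsequence, \eqref{eq:jensen} shows that each limit point of $\tpi^N$ along it satisfies \eqref{eq:dec} with $\lambda\geqslant\sigma\delta$. In that case $\Omega$ occurs and the limit point is $\tpi$.

The polynomial $D_v$ is a product of factors $\lambda$ and $\lambda^2+\theta^2$ with $\theta$ real, so it is nondecreasing on $(0,\infty)$. Part~3 of Theorem~\ref{thm:law} then gives $\PP(\Omega_N\setminus A_N)\leqslant\PP(|\xi|\leqslant\delta)\leqslant\delta$. For continuous $f:\Delta_n\to[0,1]$, part~2 and the reverse Fatou lemma yield
\[
\E f(\hpi)=\lim_N\E f(\hpi^N)\leqslant2\limsup_N\E[f(\tpi^N);A_N]+2\delta\leqslant2\,\E[f(\tpi);\Omega]+2\delta .
\]
Let $\delta\to0$. By regularity of finite Borel measures, the inequality extends from continuous functions to Borel sets. \qed

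\section{Smith Consistency under Noise}\label{sec:smith}

We first show that a fixed amount of noise eventually defeats every small Smith set, and then locate the transition. From here on the errors are independent, and $R=\tau\,\mathrm{KL}(\cdot\,\|\,\mathrm{Unif})$ with $\tau\geqslant0$. Limits are taken as $n\to\infty$, with $|\Psi_{ij}|\leqslant a$ for a constant $a>0$.
\begin{center}
\emph{How much estimation error does Smith consistency tolerate?}
\end{center}

\begin{theorem}\label{thm:spread}
Fix $\sigma>0$. For any sequence of preferences and any coefficients $\tau=\tau_n\geqslant0$, with probability tending to one,
\[
\|\hpi\|\leqslant\frac{6a}{\sigma\sqrt{2\log n}}\,.
\]
In particular, if $|S_1|=o(\log n)$, then $\hpi(S_1)\to0$ in probability.
\end{theorem}

The case $|S_1|=1$ shows that a Condorcet winning response is almost never generated. For a Smith set of fixed size, the next theorem finds the critical noise level, including its constant.

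\begin{theorem}[Sharp Threshold]\label{thm:phase}
Let $\tau=0$ and $S_1=\{y_1,\dots,y_k\}$ with $k$ fixed. Suppose that the payoff within $S_1$ is a fixed matrix $A$ with a unique Nash solution $q^\star$, and that $\Psi_{ij}=\gamma>0$ for $i\leqslant k<j$. Let $\sigma\sqrt{2\log n}\to\kappa\gamma$ with $0<\kappa<\infty$.
\begin{enumerate}
\item If $\kappa<1/\|q^\star\|$, then $\PP(\operatorname{supp}(\hpi)\subseteq S_1)\to1$.
\item If $\kappa>1/\|q^\star\|$, then $\PP(\hpi(S_1)\leqslant1-\varepsilon)\to1$ for some $\varepsilon>0$.
\item Suppose also that $\Psi_{ij}=0$ for $i,j>k$. If $\kappa>\sqrt k$, then $\hpi(S_1)\to0$ in probability. If $1/\|q^\star\|<\kappa<\sqrt k$, there is a unique pair $q\in\Delta_k$, $\ell>0$ with
\begin{equation}\label{eq:ridge}
\|q\|=1/\kappa,\qquad \ell q=(Aq+\ell\kappa^{-2}\mathbf 1)_+\,,
\end{equation}
and $(\hpi_1,\dots,\hpi_k)\to\dfrac{\gamma\kappa^2}{\gamma\kappa^2+\ell}\,q$ in probability.
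\end{enumerate}
\end{theorem}

A comparison between $S_1$ and its complement is reversed with probability $n^{-1/\kappa^2+o(1)}$, so reversals begin at $\kappa=1$. A mixed $q^\star$ has $1/\|q^\star\|>1$, and it withstands polynomially many of them. A Condorcet winning response has no such protection: in part~3 its probability drops from $1$ to $0$ at $\kappa=1$. This failure is not caused by a lack of information. In part~3, the $k$ largest row sums of $\hPsi$ identify $S_1$ with probability tending to one, for every $\kappa$.

\subsection{Proof of Theorem~\ref{thm:spread}}\label{sec:proof-spread}

We begin with a reduction that is used in all the limit theorems. Write
\[
L=\log n,\qquad u=\Psi\pi,\qquad H=-\sum_i\pi_i\log\pi_i,\qquad c=\rho\sqrt{2L}=\sigma\|\pi\|\sqrt{2L}.
\]
The first-order conditions of \eqref{eq:dec} are
\begin{equation}\label{eq:kkt}
u_i+\rho g_i\leqslant\lambda\pi_i+\tau(\log\pi_i+H),\qquad\text{with equality if }\pi_i>0 .
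\end{equation}
The multiplier $\tau H$ is found by averaging against $\pi$. If $\tau>0$, every $\pi_i$ is positive. If $\tau=0$, the last term is absent.

There are sets $\mathcal G_n\subseteq\R^n$, of Gaussian measure tending to one, on which the following hold uniformly:
\begin{itemize}
\item[(G1)] $|g_i|\leqslant\sqrt{2\log i}+L^{1/4}$ for all $i\leqslant n$.
\item[(G2)] For each rational pair $0<\beta<\alpha\leqslant1$, at least $n^{\alpha-\beta-o(1)}$ indices $j\leqslant n^\alpha$ have $g_j\geqslant\sqrt{2\beta L}$. Consequently, for any policy, one of them has $\pi_j\leqslant n^{\beta-\alpha+o(1)}$.
\end{itemize}
Property (G1) follows from a union bound. Property (G2) follows from Chebyshev's inequality for each binomial count and a diagonal argument over the pairs. By \eqref{eq:transfer}, it suffices to prove each limit statement deterministically, for decoupled solutions belonging to arbitrary $g\in\mathcal G_n$ along an arbitrary subsequence of $n$.

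For fixed $\sigma$, (G1) gives $\lambda\leqslant\sigma\|g\|=O(\sqrt{nL})$. Take the index $j$ from (G2) with $\alpha=1$ and $\beta=1/4$. Then $\lambda\pi_j\to0$, and \eqref{eq:kkt} gives
\begin{equation}\label{eq:bulk}
c/2-a\leqslant o(1)+\tau\bigl(H-\tfrac34L+o(L)\bigr).
\end{equation}
Suppose that $c\geqslant6a$ along a subsequence. The left side is then at least $2a$, so $\tau>0$ and $H\geqslant(3/4-o(1))L$. Since $H\leqslant L$, we have $H-\frac34L\leqslant H/4$, and hence
\[
c/2-a\leqslant o(1)+(1/4+o(1))\,\tau H .
\]
The largest coordinate satisfies $\pi_i\geqslant\|\pi\|^2\geqslant18a^2/(\sigma^2L)$, so $|\log\pi_i|=o(H)$. Equality in \eqref{eq:kkt} at this coordinate and (G1) give $\tau H\leqslant(1+o(1))(a+c)$. The two bounds imply $c\leqslant(5+o(1))a$, a contradiction. The last assertion follows from $\hpi(S_1)\leqslant\sqrt{|S_1|}\,\|\hpi\|$. \qed

\subsection{Proof of Theorem~\ref{thm:phase}}\label{sec:proof-phase}

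For part~1, let $\widehat q$ be the Nash solution of the noisy game restricted to $S_1$. Since $\sigma\to0$ and $q^\star$ is unique, $\widehat q\to q^\star$ in probability. Given $\widehat q$, the estimated payoffs of the other responses against it are independent $N(-\gamma,\sigma^2\|\widehat q\|^2)$ variables. Their maximum tends to $\gamma(\kappa\|q^\star\|-1)<0$. So, with probability tending to one, $\widehat q$ extended by zeros is the unique Nash solution of the whole game.

For the other parts, take decoupled solutions as in Section~\ref{sec:proof-spread}. Pass to a subsequence on which $(\pi_1,\dots,\pi_k)\to p$ and $\|\pi\|\to\nu$, and let $m=\sum_ip_i$. By (G1) and \eqref{eq:relu},
\begin{equation}\label{eq:inside}
\lambda\|\pi\|=\sigma\ip{g}{\pi}\leqslant\kappa\gamma(1-m)+o(1),\qquad
\lambda\pi_i\to\bigl((Ap)_i+\gamma(1-m)\bigr)_+\quad(i\leqslant k).
\end{equation}
If $m>0$, then $\nu\geqslant m/\sqrt k>0$. So $\lambda$ is bounded, and we may assume $\lambda\to\ell$. If moreover $m=1$, or the hypothesis of part~3 holds, then $u_j\to-\gamma m$ uniformly for $j>k$. Using (G2) with $\alpha=1$ in \eqref{eq:kkt} and letting $\beta\uparrow1$, we get
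\begin{equation}\label{eq:cap}
\kappa\nu\leqslant m .
\end{equation}

\paragraph{Case 1: $m=1$.}
By \eqref{eq:inside}, $\ell=0$ and $Ap\leqslant0$, so $p=q^\star$. Then \eqref{eq:cap} gives $\kappa\leqslant1/\|q^\star\|$. This proves part~2. In the remaining cases we assume the hypothesis of part~3.

\paragraph{Case 2: $m=0$.}
Here $\lambda\pi_i\to\gamma$ for every $i\leqslant k$, and \eqref{eq:inside} forces $\sqrt k\leqslant\kappa$. Conversely, $m>0$ implies $\kappa\leqslant\sqrt k$ by \eqref{eq:cap}. So $m=0$ whenever $\kappa>\sqrt k$.

\paragraph{Case 3: $0<m<1$.}
This is the only possibility when $1/\|q^\star\|<\kappa<\sqrt k$. We have $\ell p=(Ap+\gamma(1-m)\mathbf 1)_+$. Taking the inner product with $p$ shows first that $\ell>0$, and then that $\ell\|p\|^2=\gamma m(1-m)$. For $j>k$, (G1) and \eqref{eq:cap} give
\[
u_j+\rho g_j\leqslant\gamma(\kappa\nu-m)+o(1)\leqslant o(1).
\]
Hence $\max_{j>k}\pi_j\to0$ and $\nu=\|p\|$. Some $j>k$ has $\pi_j>0$, so the same display gives $\kappa\nu\geqslant m$. It follows that $q=p/m$ has norm $1/\kappa$ and that $\gamma(1-m)/m=\ell\kappa^{-2}$. This yields \eqref{eq:ridge} and the stated value of $m$.

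It remains to prove uniqueness. Each solution of \eqref{eq:ridge} satisfies $Aq+\ell\kappa^{-2}\mathbf 1-\ell q\leqslant0$. Testing two solutions against each other gives $(\ell+\ell')(\kappa^{-2}-\ip{q}{q'})\leqslant0$, so $q=q'$. If $\ell\neq\ell'$, then $q_i=\kappa^{-2}$ and $(Aq)_i=0$ on the support of $q$, while $(Aq)_i<0$ off it. This would give $q=q^\star$, although $\|q\|<\|q^\star\|$. \qed

\section{The Half Law and Sharpening}\label{sec:half}

Theorem~\ref{thm:spread} shows that noise spreads the policy. This would do little harm if the probability moved to responses that are nearly as good as the best. In this section we show that, for ranked responses, only half of it does. We then show how to remove the other half. The proofs are in Sections~\ref{sec:proof-half} and~\ref{sec:proof-sharp}.
\begin{center}
\emph{Where does the probability go when Smith consistency fails?}
\end{center}

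\begin{assumption}[Ranked Responses]\label{ass:rank}
For a fixed $\gamma>0$, we have $\Psi_{ij}=\gamma\operatorname{sgn}(j-i)+E_{ij}$ with $\max_i\sum_jE_{ij}^2=o(\log n)$.
\end{assumption}

This covers ordinary \texttt{NLHF} under a BTL model whose consecutive reward gaps are at least $\delta$, where $\delta\log n\to\infty$. In that case $\gamma=1/2$ and $|E_{ij}|\leqslant e^{-\delta|i-j|}$. For $\Psi(t)=\gamma\operatorname{sgn}(t-1/2)$, it covers every strict transitive preference. It also allows arbitrary cycles within consecutive blocks of size $o(\log n)$.

Define the \emph{sharpened policy} by $\pi^\sharp_i=\pi_i^2/\|\pi\|^2$. This is sampling at temperature $1/2$ at the level of whole responses. Write $[m]=\{i:1\leqslant i\leqslant m\}$.

\begin{theorem}[Half Law]\label{thm:half}
Fix $\sigma>0$ and suppose that Assumption~\ref{ass:rank} holds. The following limits hold in probability.
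\begin{enumerate}
\item If $\tau=0$, then for every $0<\alpha\leqslant1$,
\[
\hpi([n^\alpha])\to\frac{1+\sqrt\alpha}{2}\,.
\]
\item If $\tau=0$ and $\eta=4\gamma^2/\sigma^2$, then for every $t>0$,
\[
\hpi([t\log n])\to\tfrac12(1-e^{-\eta t}),\qquad \hpi^\sharp([t\log n])\to1-e^{-2\eta t}.
\]
\item For any coefficients $\tau=\tau_n\geqslant0$ and any $m=n^{o(1)}$, we have $\bigl(\hpi([m])-\tfrac12\bigr)_+\to0$.
\end{enumerate}
\end{theorem}

The limit in part~1 involves neither $\sigma$ nor $\gamma$. Making the preference model more accurate by a fixed factor concentrates the good half of the policy, and it leaves the limit law of the other half unchanged. A generated response of rank $n^\alpha$ ties with $\hpi$ according to the model. In truth it loses to $\hpi$ by $\gamma\sqrt\alpha+o(1)$. This is the game-theoretic form of reward hacking, and part~3 shows that tuning the KL coefficient cannot restore the lost half.

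Without noise, every response in the support of the Nash solution truly ties with it. The shortfall $((\Psi\hpi)_i)_-$ therefore measures how far a generated response $i$ owes its place to estimation error. In Theorem~\ref{thm:half} with $\tau=0$, its mean under $\hpi$ tends to $\gamma/4$, while part~2 shows that sharpening discards the responses responsible. The latter effect requires no assumption on the preference.

\begin{theorem}[Sharpening]\label{thm:sharp}
Let $\tau=0$. For every $n$, every $\sigma>0$ and every antisymmetric $\Psi$,
\[
\E\left[\frac{1}{\sigma\|\hpi\|}\sum_{i=1}^n\hpi_i^\sharp\,\bigl((\Psi\hpi)_i\bigr)_-\right]\leqslant14 .
\]
\end{theorem}

So the mean shortfall under $\hpi^\sharp$ has expectation at most $14\sigma$, however many responses there are. For fixed $\sigma$ and bounded payoffs, it is $O(1/\sqrt{\log n})$ in probability, by Theorem~\ref{thm:spread}. Sharpening uses no further preference data. In the setting of Theorem~\ref{thm:phase}, it also undoes the collapse.

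\begin{corollary}\label{cor:restore}
In the setting of part~3 of Theorem~\ref{thm:phase}, $\hpi^\sharp(S_1)\to1$ in probability for every $\kappa\in(0,\infty)$.
\end{corollary}

\begin{proof}
Each $j>k$ has $(\Psi\hpi)_j=-\gamma\hpi(S_1)$. Since $\sigma\to0$, Theorem~\ref{thm:sharp} gives $(1-\hpi^\sharp(S_1))\,\hpi(S_1)/\|\hpi\|\to0$ in probability. It suffices to show that $\pi(S_1)/\|\pi\|$ cannot tend to zero along a subsequence as in Section~\ref{sec:proof-phase}. Its lower limit is at least $m$. If $m=0$, it is at least $1/\kappa$, by \eqref{eq:inside}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:half}}\label{sec:proof-half}

We use the reduction and notation of Section~\ref{sec:proof-spread}, and write $F(s)=\pi([s])$. We showed there that $c=O(1)$, so $\|\pi\|=O(L^{-1/2})$. Assumption~\ref{ass:rank}, the Cauchy--Schwarz inequality and (G1) give, uniformly in $i$,
\begin{equation}\label{eq:rank}
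u_i=\gamma(1-2F(i))+o(1),\qquad \rho|g_i|\leqslant c\sqrt{(\log i)/L}+o(1).
\end{equation}

\paragraph{Part 1.}
Let $\alpha$ be rational. Apply \eqref{eq:kkt} at the last supported index $j\leqslant n^\alpha$. Since $u_j+\rho g_j>0$, we get
\[
\gamma(2F(n^\alpha)-1)\leqslant c\sqrt\alpha+o(1).
\]
This also holds if there is no such index. Taking $\alpha=1$ gives $c\geqslant\gamma-o(1)$. Therefore $\lambda=\sigma^2\ip{g}{\pi}/\rho=O(L)$.

For rational $0<\beta<\alpha$, the index $j\leqslant n^\alpha$ from (G2) now has $\lambda\pi_j\to0$. So \eqref{eq:kkt} gives
\[
c\sqrt\beta\leqslant\gamma(2F(j)-1)+o(1)\leqslant\gamma(2F(n^\alpha)-1)+o(1).
\]
Letting $\beta\uparrow\alpha$, we find $\gamma(2F(n^\alpha)-1)=c\sqrt\alpha+o(1)$. The case $\alpha=1$ shows that $c\to\gamma$, which gives the claimed limit. By monotonicity, it holds uniformly for real $\alpha$ in compact subsets of $(0,1]$.

\paragraph{Part 2.}
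We claim that, uniformly in $i$,
\begin{equation}\label{eq:profile}
\lambda\pi_i=\gamma(1-2F(i))_++o(1).
\end{equation}
Recall that $\lambda\pi_i=(u_i+\rho g_i)_+$, and fix $\alpha>0$. For $i\leqslant n^\alpha$, the error in \eqref{eq:profile} is at most $\gamma\sqrt\alpha+o(1)$, by \eqref{eq:rank}. For $i>n^\alpha$, part~1 gives $u_i=-\gamma\sqrt{(\log i)/L}+o(1)$, so both sides are $o(1)$. Letting $\alpha\downarrow0$ proves the claim.

Multiply \eqref{eq:profile} by $\pi_i$ and sum. Since $\max_i\pi_i\to0$, the Riemann sums converge:
\[
\lambda\|\pi\|^2\to\gamma\int_0^1(1-2s)_+\,ds=\gamma/4 .
\]
From $c\to\gamma$ we have $L\|\pi\|^2\to\eta/8$, and so $\lambda/L\to2\gamma/\eta$. Now \eqref{eq:profile} reads $L\pi_i=\frac\eta2(1-2F(i))_++o(1)$. Summing over $i\leqslant tL$ gives, uniformly for bounded $t$,
\[
F(tL)=\frac\eta2\int_0^t(1-2F(sL))_+\,ds+o(1).
\]
By Gronwall's inequality, $F(tL)\to\frac12(1-e^{-\eta t})$. Hence $L\pi_i=\frac\eta2e^{-\eta i/L}+o(1)$ for $i\leqslant tL$. Summing the squares and dividing by $\|\pi\|^2$ gives the limit for $\pi^\sharp$.

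\paragraph{Part 3.}
Suppose that $F(m)\geqslant1/2+\varepsilon$ along a subsequence. The indices $j\leqslant m$ with $F(j)\geqslant1/2+\varepsilon/2$ carry mass at least $\varepsilon/2$. So one of them has $\pi_j\geqslant\varepsilon/(2m)=n^{-o(1)}$. At this index, \eqref{eq:kkt} and \eqref{eq:rank} give
\[
\tau(H-o(L))\leqslant u_j+\rho g_j\leqslant-\gamma\varepsilon+o(1).
\]
Since $H\geqslant0$, this forces $H=o(L)$ and $\tau L\to\infty$. The right side of \eqref{eq:bulk} then tends to $-\infty$, while its left side is at least $-a$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:proof-sharp}

By scaling, let $\sigma=1$. In terms of the direction $v=\pi/\|\pi\|$, the quantity inside the expectation is $\sum_iv_i^2((\Psi v)_i)_-$. On the support of a decoupled solution we have $(\Psi v)_i=\lambda v_i-g_i$. By Theorem~\ref{thm:law}, it suffices to prove
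\begin{equation}\label{eq:goal}
\E\Bigl[\sum_i\widetilde v_i^{\,2}(g_i)_+\,;\,\Omega\Bigr]\leqslant7 .
\end{equation}

\paragraph{Step 1: a monotone extension.}
Let $C=\{z\geqslant0:\|z\|\leqslant1\}$. For every $g$ there is $X\in C$ with
\begin{equation}\label{eq:vi}
\ip{\Psi X+g}{z-X}\leqslant0\qquad\text{for all }z\in C,
\end{equation}
by Brouwer's theorem applied to $X\mapsto\operatorname{proj}_C(X+\Psi X+g)$. The solution sets are compact and have a closed graph, so we may choose a Borel selection $X(g)$. Adding two instances of \eqref{eq:vi} gives $\ip{g-g'}{X(g)-X(g')}\geqslant0$. Thus $X_i$ is nondecreasing in $g_i$.

On $\Omega$, we have $\ip{\Psi\widetilde v+g}{X-\widetilde v}\leqslant\lambda(\ip{\widetilde v}{X}-1)$. Adding \eqref{eq:vi} with $z=\widetilde v$ gives $\ip{\widetilde v}{X}\geqslant1$, so $X=\widetilde v$. For any $g$, taking $z=0$ gives $\ip{g}{X}\geqslant0$. If $\ip{g}{X}>0$, the multiplier of the constraint $\|X\|\leqslant1$ in \eqref{eq:vi} is positive, and the KKT conditions say that $X$ is a decoupled direction. Therefore $\ip{g}{X}$ equals $\lambda$ on $\Omega$ and $0$ elsewhere.

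\paragraph{Step 2: derivatives and jumps.}
At almost every point of $\Omega$, the inequalities in \eqref{eq:face2} for the unsupported responses are strict. There the support is locally constant and $X$ is smooth. Differentiating \eqref{eq:face2} gives the Jacobian $J=(\lambda I-\Psi_T)^{-1}P_T$. Write $D=D_{\widetilde v}$. Since $\Psi_T$ is antisymmetric,
\begin{equation}\label{eq:jac}
0\leqslant J_{ii}\leqslant1/\lambda,\qquad\sum_iJ_{ii}=D'(\lambda)/D(\lambda).
\end{equation}
Put $J=0$ elsewhere.

Fix all coordinates of $g$ except $g_i=t$, and let $f_i(t)=X_i\in[0,1]$. For almost every choice of the fixed coordinates, the Stieltjes measure of $f_i$ is $df_i=J_{ii}\,dt+d\mu_i$ with $\mu_i\geqslant0$. The measure $\mu_i$ includes all jumps. Integration by parts gives $\E[g_iX_i]=\E\int\varphi\,df_i$. Summing over $i$,
\begin{equation}\label{eq:jumps}
\sum_i\E\int\varphi\,d\mu_i=\E\Bigl[\lambda-\frac{D'(\lambda)}{D(\lambda)}\,;\,\Omega\Bigr]\leqslant2\varphi(0).
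\end{equation}
For the inequality, condition on $\widetilde v$ and use part~3 of Theorem~\ref{thm:law}. Since $(\lambda D-D')\varphi=-(D\varphi)'$, the conditional expectation equals $D(0)\varphi(0)/\int_0^\infty D\varphi$. This is at most $2\varphi(0)$, because $D\geqslant D(0)\geqslant0$ on $(0,\infty)$.

\paragraph{Step 3: the smooth part.}
By \eqref{eq:jac} and the Cauchy--Schwarz inequality, $\sum_iX_iJ_{ii}\leqslant Q:=\sqrt{D'(\lambda)/(\lambda D(\lambda))}$ on $\Omega$. Condition on $\widetilde v$. The polynomial $D$ has nonnegative coefficients, and all its exponents have the same parity. So $\lambda$ can be generated by drawing an exponent $r$ and then taking $\lambda\sim\chi_{r+1}$. In this representation,
\[
Q^2=\E[r\mid\lambda]/\lambda^2,\qquad \E[\lambda^{-2}\mid r]=1/(r-1)\quad(r\geqslant2).
\]
If the exponents are even, then $\E Q^2\leqslant2$. If they are odd, then $Q\leqslant\lambda^{-1}+\lambda^{-1}\sqrt{\E[r-1\mid\lambda]}$. The first term has mean at most $\E\chi_2^{-1}<1.26$, and the second has second moment at most $1$. In both cases the conditional mean of $Q$ is at most $2.26$. Hence
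\begin{equation}\label{eq:smooth}
\E\sum_iX_iJ_{ii}\leqslant2.26 .
\end{equation}

\paragraph{Step 4: conclusion.}
Integration by parts on the half-line gives
\[
\int_0^\infty tf_i(t)^2\varphi(t)\,dt=\varphi(0)f_i(0+)^2+\int_{(0,\infty)}\varphi\,d(f_i^2).
\]
Since $f_i$ is nondecreasing with values in $[0,1]$, we have $f_i(0+)^2\leqslant2\int f_i^2\varphi$ and $d(f_i^2)\leqslant2f_iJ_{ii}\,dt+2\,d\mu_i$. Take expectations and sum over $i$. Using $\|X\|\leqslant1$, \eqref{eq:jumps} and \eqref{eq:smooth},
\[
\E\sum_iX_i^2(g_i)_+\leqslant2\varphi(0)+4.52+4\varphi(0)<7 .
\]
This proves \eqref{eq:goal}. \qed

\section{Conclusions}\label{sec:conclusion}

Gaussian error in an antisymmetric preference model acts on the Nash solution exactly like a reward error together with a ridge penalty, up to a parity condition. This identity turns the robustness question of \citet{shi2025} into one that can be answered with sharp constants. Under independent errors, Smith consistency for a set of fixed size requires noise of order $1/\sqrt{\log n}$ or less. At a fixed noise level, half of the Nash policy for ranked responses consists of responses that exploit the model, and squaring the policy removes them.

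The results have limits. The exact law uses Gaussianity and antisymmetry, and we have not proved a version for binary labels. Sections~\ref{sec:smith} and~\ref{sec:half} assume independent errors and a uniform reference policy, and the half law describes the regime $\sigma^2\log n\gg\gamma^2$. Theorem~\ref{thm:sharp} controls the responses that are generated; it does not say that the sharpened policy is an approximate equilibrium of the true game. Since Theorems~\ref{thm:law} and~\ref{thm:reg} already cover correlated errors, a natural next step is to analyze the decoupled game for the features of a trained preference model and find the quantity that replaces $\log n$.

\appendix
\section{Proof of Lemma~\ref{lem:det}}\label{app:det}

Expand the determinant in complementary minors:
\[
\det(A+W)=\sum_{|U|=|U'|}\pm\det W_{U,U'}\,\det A_{U^c,U'^c},
\]
where the sign is positive if $U=U'$. If $i\in U\setminus U'$, changing the signs of row $i$ and column $i$ preserves the law of $W$ and negates $\det W_{U,U'}$. So only the terms with $U=U'$ contribute to the expectation.

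In the permutation expansion of $\det W_{U,U}$, a term has nonzero mean only if every entry appears together with its transpose. The permutation must therefore be a perfect matching of $U$. Its sign is $(-1)^{|U|/2}$, and each matched pair contributes $\E W_{ij}W_{ji}=-1$. Hence $\E\det W_{U,U}$ is the number of perfect matchings of $U$, which equals $\E\xi^{|U|}$. We conclude that
\[
\E\det(A+W)=\sum_U\E\xi^{|U|}\,\det A_{U^c,U^c}=\E\det(A+\xi I).
\]
This proves the lemma. \qed

\end{document}
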